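# Minimum Stable Re-allocations in Sublinear Amortized Time for School Choice with a Small Core

Claude

*Autonomous unpublished manuscript*

## Abstract

We study school choice over an unbounded number of rounds. In each round a student arrives or leaves, or a school gains or loses a seat, and the City must move to a stable matching that re-allocates as few students as possible. Resuming Deferred Acceptance does this, but each round may take time linear in the size $N$ of the whole market.

Suppose that at all times at most $\lambda$ student–school pairs belong to some, but not all, stable matchings. We give a deterministic mechanism that maintains a minimum stable re-allocation in amortized time $\tilde O(N^{6/7}(\lambda+1)^{2/7})$ per round, plus near-linear time to read the update. It reports any student's school in polylogarithmic time. Capacities are arbitrary and stability is exact. For $n$ students and $n$ schools, the bound is truly subquadratic whenever $\lambda\le n^{1-\delta}$ for a constant $\delta>0$.

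This threshold is sharp under the Online Matrix–Vector conjecture: for $\lambda=O(n)$, no mechanism maintains any stable matching in truly subquadratic amortized time when both students and schools may arrive.

## 1 Introduction

The work of a school district does not end when it announces a stable matching. Families move in and out, classrooms are added and withdrawn, and each such event may create blocking pairs. Gajulapalli, Liu, Mai and Vazirani [GLMV] asked for time-efficient mechanisms that restore stability while moving as few students as possible. They gave such mechanisms for a second round in which new students arrive (their Setting B1), and for one in which new schools and seats arrive (Setting B2). The first follows a chain of rejections, and the second a chain of vacancies.

If all changes are of one kind, students move along their lists in only one direction, so all the chains together cost about as much as one run of Deferred Acceptance [GS]. Once the two kinds alternate, this argument is lost. Every chain may scan a constant fraction of all preference lists, and may move almost every student. To the best of our knowledge, no update time polynomially better than recomputation was known, even when all schools share one priority order.

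We obtain such an update time whenever the set of stable matchings, also called the core, is small. Our results are of three types.

1. **Structural.** When the core is small, the chains of nearby rounds can merge or separate in only a few places, however long the chains are.
2. **Algorithmic.** In such markets, the mechanisms for B1 and B2 can be interleaved arbitrarily and executed in sublinear amortized time.
3. **Hardness.** Under a standard conjecture, the restriction on the core cannot be dropped.

### 1.1 Our model and its justification

The City starts with a market and any stable matching of it. Each round brings one *update*, without advance notice:

- A student leaves, or arrives with her list and her position in the list of each school on it.
- A school gains or loses one seat.
- A school with no seats closes, or opens with its list and its position in the list of each student on it.

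Thus a student revises her preferences with two updates, and a school with $c$ seats opens with $c+1$ updates. We insist on the following.

1. **Tenet 1:** After every round, the matching is stable for the true capacities.
2. **Tenet 2:** A student is re-allocated only if every stable matching of the new market re-allocates her.
3. **Tenet 3:** Averaged over the rounds, the time is polynomially smaller than the size of the market.

The first two come from the Type B results of [GLMV]. Because one update can move all students, the third requires the matching to be stored in a data structure from which each student can look up her school. When lists are long, there is also time to write out the entire matching in every round.

Small cores are a familiar feature of matching markets. Roth and Peranson [RP] found that very few medical residents have more than one stable partner. Ashlagi, Kanoria and Leshno [AKL] proved that the fraction of such agents vanishes in unbalanced random markets. We make no probabilistic assumption.

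### 1.2 Related work

Restoring stability along vacancy chains was studied by Blum, Roth and Rothblum [BRR]. Besides [GLMV], the papers [BCKLN, BHN, BEY] minimize the number of changes between successive stable matchings. They address polynomial-time solvability and competitiveness, rather than sublinear update time. Kanade, Leonardos and Magniez [KLM] maintain a matching with few blocking pairs while preferences evolve at random. Chen, Gao and Zhang [CGZ] give a decentralized protocol that replays Deferred Acceptance as players come and go.

Computing one stable matching of $n$ students and $n$ schools from scratch requires $\Omega(n^2)$ queries [NH, GNOR]. The greedy matching of a graph is a special case of a stable matching. It can be maintained in polylogarithmic time if the edge order is *random* [BDHSS]; our result covers every order.

Our analysis uses the description of stable matchings as fixed points of comparator networks, due to Mayr and Subramanian [MS, Sub] and developed by Feder [Fed]. The closest precursor of our structural theorem is the result of Gál and Robere [GR] that an acyclic comparator circuit on $w$ wires has $O(w^2)$ non-redundant gates. Our networks have cycles, and the relevant inputs are not known in advance. The rule of relabeling the smaller half of a split set is classical; see [ES].

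### 1.3 Overview of structural and algorithmic ideas

We describe a stable matching by bits that record the proposals of the students and the barriers of the schools. An update flips a sequence of bits, which we call a *walk*.

Consider $L$ consecutive updates. Flipping each bit for the first time costs near-linear time in total, so the difficulty lies in the bits that are flipped again. We show that a walk which meets an earlier walk nearly always continues along it. Where two walks separate, a comparator is used in opposite ways by two stable matchings. Such a comparator cancels two differences between the matchings, and only the $L$ updates create differences.

The mechanism stores old walks as *segments* and flips a whole segment in one operation. Before doing so, it must check that the segment is still the correct route. The bits on which the route depends lie in segments themselves, or have never been flipped. The check therefore takes one lookup per segment, whatever the length of the route. If the stable matching is always unique, there are $O(L^3)$ segments, and balancing $N/L$ against $L^6$ gives $N^{6/7}$.

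## 2 Preliminaries

### 2.1 The stable matching problem for school choice

A market has students, schools with integer capacities $c(h)\ge0$, and a set of mutually acceptable student–school *pairs*. Each agent strictly ranks the pairs containing it. A student's list ends with the option $\emptyset$ of remaining unassigned. The *size* of the market is the total number of agents and pairs.

A matching $M$ assigns each student an option on her list and respects the capacities. A pair $(s,h)$ *blocks* $M$ if $s$ prefers $h$ to $M(s)$, and $h$ either has a free seat or prefers $s$ to one of its students. A matching without blocking pairs is *stable*. By the Rural Hospitals Theorem [Roth], all stable matchings assign the same set of students.

### 2.2 The stable matching lattice

Ordered by the preferences of the students, the stable matchings form a lattice. For unit capacities, every pair that belongs to a stable matching occurs in some matching of each maximal chain of this lattice [GI].

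Call a pair *movable* if it belongs to some, but not all, stable matchings. For a sequence of markets, we use the following parameters.

- $N$ is an upper bound on the size of each market.
- $\lambda$ is the largest number of movable pairs in any one market.
- $\rho$ is the largest number of steps in a chain of stable matchings of any one market.
- $k=1+\min\{\lambda,\rho^2\}$.

Each step of a chain introduces a new movable pair, so $\rho\le\lambda$. If the stable matching is always unique, then $k=1$. The notation $\tilde O$ hides factors polylogarithmic in $N$.

### 2.3 The OMv conjecture

The Online Matrix–Vector (OMv) conjecture has the following consequence [HKNS]. Suppose an $n\times n$ Boolean matrix $A$ is preprocessed in polynomial time. Then $n$ pairs of Boolean vectors $(u,v)$ arrive, and each Boolean product $u^{\mathsf T}Av$ must be output before the next pair is seen. For no constant $\varepsilon>0$ can this be done in total time $O(n^{3-\varepsilon})$ with error probability at most $1/3$.

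## 3 Our Results

**Theorem 1.** *There is a deterministic mechanism, which is told $N$ but not $k$, with the following properties for every initial stable matching and every online sequence of $T$ updates.*

1. *After each update it holds a stable matching. If a student present before and after the update changes her assignment, then no stable matching of the new market gives her the old one.*
2. *It reports the assignment of any student in time $\tilde O(1)$.*
3. *If $U$ is the total length of the lists supplied by the updates, its total time, including initialization, is*
$$\tilde O\Big(N+U+T\cdot\min\{N,\;N^{6/7}k^{2/7}\}\Big).$$

The time per update is therefore polynomially smaller than $N$, apart from reading the update, if $\lambda\le N^{1/2-\delta}$ or $\rho\le N^{1/4-\delta}$ for a constant $\delta>0$. For at most $n$ students and $n$ schools, the amortized time is $\tilde O(n^{12/7}(\lambda+1)^{2/7})$. This includes reading the update and writing out the matching.

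A common priority order, such as a single lottery, gives $k=1$ for all student preferences. The greedy matching of a graph with fixed, distinct edge weights, under insertions and deletions of vertices, also has $k=1$. To see this, make a student and a one-seat school for each vertex, and rank pairs by weight. The unique stable matching consists of both copies of the greedy edges.

**Theorem 2.** *Assume the OMv conjecture and fix $\varepsilon>0$. Consider markets with at most $n$ students and $n$ schools, and capacities at most one. Allow randomization, polynomial preprocessing time, and any choice of stable matching.*

1. *No mechanism has amortized update and query time $O(n^{2-\varepsilon})$ on all sequences with $\lambda=O(n)$.*
2. *No mechanism has amortized update and query time $O(n^{1-\varepsilon})$ on all sequences with $\lambda=0$, even if updates only add and remove seats.*

## 4 Re-allocations as Walks

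### 4.1 Proposals and barriers

Each entry of a student's list, including $\emptyset$, has a *proposal bit*. Fix a school $h$ of capacity $c$, and number the students on its list $1,\dots,d$, best first. Let $a_i$ be the proposal bit of the $i$-th student for $h$. Let $r_i$ be her *next* proposal bit, which records that $h$ has rejected her. The school also has *barrier bits* $t_0,\dots,t_d$.

We allow absent students to remain in the lists. The bits are *consistent* if:

- **(C1)** The first proposal bit of a student is 1 iff she is present.
- **(C2)** $t_j=1$ iff $a_1+\dots+a_j\ge c$.
- **(C3)** $r_i=a_i\wedge t_{i-1}$.

**Lemma 1.** *Consistent settings of the bits correspond one-to-one to stable matchings. Each present student is assigned the last option whose proposal bit is 1.*

*Proof.* By (C3), a student's bits are ones followed by zeros. By (C2) and (C3), each school is assigned its best $c$ proposers, or all of them if there are fewer. A school that a student prefers to her assignment has rejected her, so it is filled with better students. Hence the matching is stable.

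Conversely, given a stable matching, let each present student propose to the options she weakly prefers to her assignment, and define the barrier bits by (C2). Stability says that each school is assigned its best proposers up to capacity, which is (C3). ∎

After an update, we repair the bits by a *walk*. When a student arrives or leaves, the walk starts at her first proposal bit. When a school gains or loses a seat, it starts at the first barrier bit of that school that violates (C2), if there is one. Opening or closing a school with no seats causes no walk. Having flipped a bit, the walk chooses its successor as follows.

- **(W1)** After $a_i$, if $t_{i-1}=1$, flip $r_i$.
- **(W2)** After $a_i$, if $t_{i-1}=0$, flip the first barrier bit of this school that violates (C2). If there is none, stop.
- **(W3)** After $t_j$ with $j<d$, flip $r_{j+1}$ if $a_{j+1}=1$, and flip $t_{j+1}$ otherwise.

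The walk also stops after flipping $t_d$ or a proposal bit for $\emptyset$.

**Lemma 2.** *A walk either only raises bits or only lowers them, and it ends in a consistent setting. Whenever a proposal bit for a school is about to be flipped, (C2) and (C3) hold at that school.*

*Proof.* Suppose (C2) and (C3) hold at $h$, and $a_i$ is flipped. If $t_{i-1}=1$, only $r_i$ must change. Otherwise, the barrier bits that must change are the $t_j$ with
$$j\ge i\qquad\text{and}\qquad\sum_{l\le j,\ l\ne i}a_l=c-1. \tag{1}$$
These indices, if there are any, form an interval. It begins at some $g$, and ends just before the first $f>g$ with $a_f=1$, or at $d$ if there is no such $f$. The only other bit that must change is $r_f$, if $f$ exists.

A change of capacity between $c-1$ and $c$ affects the $t_j$ with $a_1+\dots+a_j=c-1$, which form an interval of the same kind.

In each case the rules make exactly the required changes, and the only possible remaining violation is at the school to which the last flipped bit is a proposal. Since (C2) and (C3) are monotone, all flips have the same direction. So no bit is flipped twice, and the walk ends. ∎

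Raising walks are the rejection chains of Setting B1, and lowering walks are the vacancy chains of Setting B2.

### 4.2 A comparator network

The following network is used only in the analysis. A *gate* has two input wires and two output wires, which carry the OR and the AND of the inputs.

Fix the lists, and let $C\ge1$ bound all capacities under consideration. A school has input wires $w_{0,1},\dots,w_{0,C}$, of which the first $C-c$ carry 1. It has a gate $(j,\ell)$ for each $1\le j\le d$ and $1\le\ell\le C$:
$$w_{j,\ell}=w_{j-1,\ell}\vee z_{j,\ell-1},\qquad z_{j,\ell}=w_{j-1,\ell}\wedge z_{j,\ell-1}.$$
Here $z_{j,0}$ is the bit $a_j$, $z_{j,C}$ is the bit $r_j$, and $w_{j,C}$ is the bit $t_j$. By induction, $w_{j,\ell}=1$ iff $C-c+a_1+\dots+a_j\ge\ell$, and $z_{j,\ell}=a_j\wedge w_{j-1,\ell}$ for $\ell\ge1$. Thus the gates of the school enforce precisely (C2) and (C3).

The remaining inputs of the network are the first proposal bits of the students. Each wire leaves at most one gate and enters at most one gate. A *state* is an assignment to the wires that satisfies all gates. By Lemma 1, the states with given inputs are the stable matchings of the corresponding market. An update flips at most one input of the network.

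Flipping one input of a gate changes exactly one of its outputs, so the flip of a network input propagates along a sequence of wires. The gates of each school form an acyclic circuit, which the flip crosses in order of nondecreasing $j$. Hence the proposal and barrier bits in this sequence are exactly the walk of Section 4.1.

Call a gate *opposite* in two states if its inputs are $(1,0)$ in one and $(0,1)$ in the other. The next lemma is a form of the nonexpansiveness of comparators used in [Sub, Fed].

**Lemma 3.** *If two states differ in at most $D$ inputs of the network, then at most $D/2$ gates are opposite in them.*

*Proof.* At each gate, subtract the number of outputs on which the states differ from the number of inputs on which they differ. The result is 2 at an opposite gate and 0 at any other gate. In the sum over all gates, wires that join two gates cancel, so the sum is at most $D$. ∎

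The following fact is essentially known [BRR, GLMV]. We include a proof for completeness.

**Lemma 4.** *The matching reached by a walk has property 1 of Theorem 1.*

*Proof.* Suppose a raising walk leads from $X$ to $X'$; lowering is symmetric. Let $Y$ be any state with the new inputs. By Lemma 3, no gate is opposite in $X$ and $Y$. So at every gate, the wirewise maximum $X\vee Y$ agrees with $X$ or with $Y$. It is therefore a state with the new inputs.

By monotonicity and induction, the walk raises only wires that are 1 in $X\vee Y$. Thus $X\le X'\le X\vee Y$. A student whose proposal bits agree in $X$ and $Y$ has the same bits in $X'$. ∎

## 5 The Structure of Successive Walks

Fix $L\ge1$ consecutive updates. Place every agent that occurs during them in the lists from the start, as an absent student or as a school with no seats. All the walks then take place in one network, and any two states of these markets differ in at most $L$ inputs.

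A *link* of a walk is an ordered pair of consecutive bits in it. A link $\beta\to\gamma$ is *rigid* if each of these walks that flips $\beta$ or $\gamma$ contains this link.

**Theorem 3.** *The walks of $L$ consecutive updates have only $O(L^3k)$ distinct links that are not rigid.*

Call a directed path or cycle of wires a *piece* if it passes through no gate twice, and there are two states of our markets that differ exactly on its wires. The links of a piece are the pairs of consecutive proposal or barrier bits along it. Two distinct links *conflict* if they have the same first bit or the same second bit.

**Lemma 5.** *The wires flipped by an update can be partitioned into one path and at most $\rho$ cycles, all of which are pieces. The two states of each cycle are stable matchings of the market before the update. All but at most $2\rho$ links of the walk are links of these pieces.*

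*Proof.* Consider a raising walk. For a lowering walk, exchange 0 with 1 and OR with AND.

We maintain a state $Y$ with the old inputs, and a path $Q$ that starts at the flipped input and passes through no gate twice. The current assignment is $Y$ with the wires of $Q$ raised. Let $b$ be the last wire of $Q$, and suppose it enters a gate $G$. If $Q$ has not yet passed through $G$, append the next flipped wire to $Q$.

Otherwise $Q$ entered $G$ earlier by its other input $a$. Both inputs are 0 in $Y$, so $Q$ left by the OR output. The part of $Q$ from this output to $b$ is a cycle $\Gamma$. Raising just $\Gamma$ in $Y$ satisfies $G$. It also satisfies the other gates of $\Gamma$, since the rest of $Q$ does not touch them. We thus obtain a strictly larger state with the old inputs. Make it the new $Y$, delete $\Gamma$ from $Q$, and continue $Q$ from $a$ to the AND output of $G$, which is the next flipped wire.

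The successive states $Y$ form a chain of stable matchings, so at most $\rho$ cycles are removed. The final $Q$ is the difference between the last $Y$ and the new state. Two consecutively flipped wires are consecutive in a piece, except at two places for each cycle. ∎

**Lemma 6.** *At most $2L$ links of one piece conflict with links of another given piece.*

*Proof.* At a gate on a piece, exactly one of the two states of the piece gives the gate unequal inputs. The piece either joins the input that is 1 in this state to the OR output, or joins the input that is 0 to the AND output.

Suppose two links conflict at their first bit, and follow them forward until they separate. They enter some gate by the same input and leave by different outputs. This gate is therefore opposite in a state of the first piece and a state of the second. If the links conflict at their second bit, follow them backward to reach the same conclusion.

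There are four pairs of states, so Lemma 3 gives at most $2L$ such gates. Each lies within at most one link of the first piece. ∎

Call a link *straight* if it has the form $a_i\to r_i$ or $t_j\to t_{j+1}$. Two straight links never conflict.

**Lemma 7.** *The cycles of one update contain at most $2\lambda$ links that are not straight.*

*Proof.* Consider such a link and the two states of its cycle.

If the link starts at a barrier bit, it is $t_{j-1}\to r_j$ and takes the AND output of gate $(j,C)$. The other input of that gate is 1 in both states. So $a_j=1$ in both, while $r_j$ differs.

If the link starts at $a_j$, it takes the OR output of some gate $(j,\ell)$. The AND output of that gate is 0 in both states. So $r_j=0$ in both, while $a_j$ differs.

In either case, the $j$-th pair of this school belongs to exactly one of two stable matchings of the old market, and is movable. The cycles share no wires, so each movable pair accounts for at most two links. ∎

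*Proof of Theorem 3.* Decompose all the walks by Lemma 5. Let $\mathcal L$ be the set of links of the resulting pieces, and let $\mathcal B\subseteq\mathcal L$ consist of those that conflict with another member of $\mathcal L$. We bound $|\mathcal B|$ in two ways.

First, there are at most $L(\rho+1)$ pieces, so Lemma 6 gives $|\mathcal B|=O(L^3(\rho+1)^2)$.

Second, only $O(L^2(\rho+1))$ pairs of pieces include a path, and these contribute $O(L^3(\rho+1))$ links to $\mathcal B$. A conflict between two cycles involves a link that is not straight. By Lemma 7 there are at most $2L\lambda$ such links, and each conflicts with at most two straight links. Since $\rho\le\lambda$, we get $|\mathcal B|=O(L^3(\lambda+1))$.

Together these give $|\mathcal B|=O(L^3k)$. Now let $\mathcal E$ be the set of links of walks that are not in $\mathcal L$, so that $|\mathcal E|\le2L\rho$. Consider a non-rigid link outside $\mathcal B\cup\mathcal E$. It conflicts with a member of $\mathcal E$, or its first bit ends a walk, or its second bit starts a walk. The links in $\mathcal L\setminus\mathcal B$ have distinct first bits and distinct second bits. Hence there are at most $2|\mathcal E|+2L$ such links. ∎

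## 6 The Mechanism

The mechanism executes the walks of Section 4.1 exactly. It works in *phases*, and rebuilds its data structure at the start of each phase. Agents that leave stay in the lists until the phase ends. We first suppose that the agents who will arrive during the phase are already in the lists. Section 6.3 removes this assumption.

All lists, sequences and dictionaries are balanced search trees with subtree sizes. Thus searching, splitting and comparing positions take time $\tilde O(1)$.

### 6.1 Segments and their tests

A bit is *fresh* if it has not been flipped in this phase. Between updates, the other bits are partitioned into *segments*. A segment is a sequence of bits that were consecutive in the walk that first flipped them. All its bits have the same value, which is stored once, and each bit stores the name of its segment. We write $P$ for the number of segments.

A link $a_i\to t_g$ is an *admission*. Its *sweep* is the sequence
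$$a_i,\ t_g,\ t_{g+1},\ \dots,\ t_{f-1},\ r_f .$$
We keep an admission inside a segment only if the segment contains its entire sweep, including a final bit $r_f$. Accordingly, whenever we cut a segment at a link of such a sweep, we also cut it at the admission. Each link of the sweep keeps a pointer to the admission for this purpose.

Every link inside a segment carries the following *tests*.

| Link | Tests |
|---|---|
| $a_i\to r_i$ | $t_{i-1}=1$ |
| $t_j\to t_{j+1}$ | $a_{j+1}=0$ |
| $t_j\to r_{j+1}$ | $a_{j+1}=1$ |
| $a_i\to t_g$, with sweep ending at $r_f$ | $t_{g-1}=0$; $\ t_f=1$; and $a_g=1$ if $g>i$ |

A walk that has just flipped the first bit of a link of the first three kinds follows that link iff its test holds. This is immediate from (W1)–(W3). For admissions we have the following.

**Lemma 8.** *Suppose all bits of a sweep have the same value, and the walk is about to flip its first bit. The walk follows the entire sweep iff the tests of all links of the sweep hold.*

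*Proof.* The tests read only bits outside the sweep. Suppose the walk follows the sweep. Barrier bits are nondecreasing in their index both before and after, and $t_{g-1}$ and $t_f$ do not change. So $t_{g-1}=0$ and $t_f=1$. Since $g$ is the first index satisfying (1), we have $g=i$ or $a_g=1$. The remaining tests hold by (W3).

Conversely, suppose the tests hold. As $i\le g$, we have $t_{i-1}=0$, so (W2) applies. If the bits of the sweep are 0, then $t_{f-1}=0$ and $t_f=1$ give $a_1+\dots+a_{f-1}=c-1$. Since $a_i=0$ and $a_{g+1}=\dots=a_{f-1}=0$, the index $g$ satisfies (1). If the bits of the sweep are 1, then $t_{g-1}=0$ and $t_g=1$ give $a_1+\dots+a_g=c$, and again $g$ satisfies (1). It is the first such index, because $g=i$ or $a_g=1$. The walk therefore goes to $t_g$, and then follows the sweep by (W3). ∎

Each bit is read by $O(1)$ tests. The bit $a_j$ can be read only by the link out of $t_{j-1}$ and the admission into $t_j$. The bit $t_j$ can be read only by the link out of $a_{j+1}$, the admission into $t_{j+1}$, and the admission whose sweep ends at $r_j$.

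The bits outside segments form two further groups, according to their values. Call these two groups and the segments *classes*. We maintain two kinds of tables, storing only the nonempty ones.

- For a segment $\sigma$, a class $\tau$ and a value $b$, the table $\mathrm{Fail}(\sigma,\tau,b)$ holds the tests of $\sigma$ that read a bit of $\tau$ and would fail if $\tau$ had value $b$ when a walk entered $\sigma$. It is ordered by position in $\sigma$. If the bit being read occurs earlier in $\sigma$ itself, the test is evaluated with value $1-b$, since the walk will have flipped that bit.
- For a class $\tau$ and a school $h$, the table $\mathrm{Prop}(\tau,h)$ holds the proposal bits for $h$ that lie in $\tau$, in the order of the list of $h$.

Flipping the stored value of a segment changes no table. Moving one bit to another class requires refiling $O(1)$ entries.

A *probe* is a computation that consults all classes, in time $\tilde O(P+2)$. One probe finds the first failing test of $\sigma$: take the earliest entry of $\mathrm{Fail}(\sigma,\tau,b)$ over all $\tau$, where $b$ is the present value of $\tau$. One probe also finds the first barrier bit of a school that violates (C2). Indeed, the Prop tables of the classes of value 1 give any prefix sum $a_1+\dots+a_j$. Binary searches then locate where the barrier bits do change from 0 to 1, and where they should.

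### 6.2 Executing a walk

The procedure is given in Figure 1. To *close* the list $Q$ means to turn it into a segment, if it is nonempty, and then to empty it. If its last admission lacks a complete sweep, the new segment is cut there.

> **Walk$(\beta)$**
>
> **Input:** The first bit $\beta$ of the walk.
>
> **Output:** The bits of the minimum stable re-allocation.
>
> 1. Let $Q$ be an empty list.
> 2. While $\beta$ is defined:
>    - If $\beta$ is fresh, flip it, append it to $Q$, and replace it by its successor.
>    - Otherwise:
>      - (a) Close $Q$.
>      - (b) If $\beta$ is not first in its segment, cut the link into $\beta$. Let $\sigma$ be the segment starting at $\beta$.
>      - (c) Find the first link of $\sigma$ with a failing test, if any. If it lies in the sweep of an admission inside $\sigma$, cut that admission. Otherwise cut the link itself.
>      - (d) Flip the segment that now starts at $\beta$. Replace $\beta$ by the successor of its last bit.
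> 3. Close $Q$.

*Figure 1: Mechanism for one round.*

By Lemma 8 and induction along $\sigma$, the true walk follows every link before the cut made in step (c). So the procedure flips exactly the bits of the true walk. Each segment is flipped at most once.

It remains to compute successors. Rules (W1) and (W3) read one bit. For (W2), there are three cases.

- In a lowering walk, the successor is the first barrier bit of value 1, if any. Binary search finds it.
- In a raising walk with $t_d=0$, use a probe. The walk ends at this school, so this happens at most once.
- In a raising walk with $t_d=1$, find the first $f$ with $t_f=1$ by binary search. The successor is $t_g$, where $g<f$ is the largest index with $a_g=1$. Scan the indices $j=f-1,f-2,\dots$ for it. If some scanned $t_j$ is not fresh, abandon the scan and use a probe.

In the last case, every scanned $t_j$ is about to be flipped. So we may charge the scan to flips of fresh bits. We charge the probe to a segment that the walk enters during this sweep. Altogether a walk makes $O(P+1)$ probes, including one to find its first bit, where $P$ is counted at the end of the walk.

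**Lemma 9.** *During the first $L$ updates of a phase, $P=O(L^3k)$.*

*Proof.* A nonempty list $Q$ is closed at the end of a walk, or when the walk passes from a fresh bit to a bit flipped by an earlier walk. In the latter case the link used is not rigid, and different lists give different links. By Theorem 3, $O(L^3k)$ nonempty lists are closed. Each yields at most two segments.

A link cut in step (b) is not rigid, because the walk reaches its second bit without using it. In step (c), either the cut link is not rigid, or it is an admission whose sweep contains a non-rigid link, by Lemma 8. An admission that is cut along with another link also has a non-rigid link in its sweep. No link is cut twice, and the recorded sweeps have no links in common. Hence there are $O(L^3k)$ cuts. ∎

### 6.3 New agents

We now show that agents need not be known before they arrive.

Suppose an absent student stands immediately after position $j$ in a school's list. Her proposal bits stay 0 and fresh. The barrier bit at her position always equals $t_j$, which we call its *twin*. Every walk that flips either of them flips the twin first and her barrier bit immediately afterwards.

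Similarly, at a school that has had no seats, all barrier bits stay 1 and fresh. A proposal bit for this school always equals the student's next proposal bit, which is its twin. Every walk that flips either of them flips the proposal bit first and the twin immediately afterwards.

The links between these bits and their twins are straight, and their tests always hold. The procedure never separates such a bit from its twin, so we may omit the bit until its agent arrives.

On arrival we create the agent's bits. A bit whose twin lies in a segment is spliced into that segment next to its twin. All other new bits are fresh, with the values just described. This is the structure we would have had with advance knowledge of the agent. Each new pair changes $O(1)$ links, tests and table entries, so an arrival takes time near-linear in the length of its list. Lemma 9 is unaffected.

### 6.4 Running time

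Charge 1 for each update and $P+2$ for each probe. As soon as the charges in a phase reach $N$, write out the values of all bits, finish the current walk one bit at a time, and start a new phase. With a tree of prefix sums for each school, finishing the walk costs $\tilde O(1)$ per bit.

*Proof of Theorem 1.* The first property follows from Lemmas 1, 2 and 4. For the second, a binary search over a student's proposal bits finds her assignment.

For the third, let $U'$ be the total length of the lists supplied in one phase, and put $N'=N+U'$. The phase has $O(N')$ bits. It has at most $N$ updates, so $N'=O(N^2)$.

Initialization, arrivals, flips of fresh bits, creation of segments and the final explicit walk take time $\tilde O(N')$. Probes and flips of segments take time $\tilde O(N')$ by the rule for ending the phase.

To cut a segment, we give its smaller part a new name and refile the table entries that involve a bit of that part. These include all tests of one part that read a bit of the other. If the smaller part has $x$ bits, the time is $\tilde O(x)$, and $\sum_\sigma|\sigma|\log_2|\sigma|$ drops by at least $x$. Creating segments and splicing bits increase this sum by $\tilde O(N')$ in total. So the cuts, and therefore the entire phase, take time $\tilde O(N')$.

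Finally, consider a completed phase with $L$ updates. By Lemma 9, each update makes $O(L^3k)$ probes, each charged $O(L^3k)$. Hence
$$N=O(L^7k^2),\qquad\text{that is,}\qquad L=\Omega\big((N/k^2)^{1/7}\big).$$
Also $L\ge1$. The number of phases is thus $1+O\big(T\min\{1,(k^2/N)^{1/7}\}\big)$. Summing $\tilde O(N+U')$ over the phases proves the theorem. ∎

## 7 Hardness Results

*Proof of Theorem 2.* Let $A$ be an $n\times n$ Boolean matrix. Both constructions use $O(n)$ agents, which affects only constant factors.

**Part 1.** For row $i$, create students $p_i,p'_i$ and schools $x_i,x'_i$. For column $j$, create students $q_j,q'_j$ and schools $y_j,y'_j$. Every school has one seat. The lists are below, best first, with sets ordered by index. Bracketed entries are initially missing.

| Student | List | School | List |
|---|---|---|---|
| $p_i$ | $x_i,\ \{y_j:A_{ij}=1\},\ x'_i$ | $x_i$ | $p'_i,\ [s^*],\ p_i$ |
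| $p'_i$ | $x'_i,\ x_i$ | $x'_i$ | $p_i,\ p'_i$ |
| $q_j$ | $y'_j,\ [h^*],\ y_j$ | $y_j$ | $q_j,\ \{p_i:A_{ij}=1\},\ q'_j$ |
| $q'_j$ | $y_j,\ y'_j$ | $y'_j$ | $q'_j,\ q_j$ |

Given $(u,v)$, add a student $s^*$ who lists the $x_i$ with $u_i=1$, and a one-seat school $h^*$ that lists the $q_j$ with $v_j=1$. Ask for the assignment of $s^*$, and then remove both agents. We claim that $s^*$ is unassigned iff $u^{\mathsf T}Av=0$.

The four agents of a row or column can be matched among themselves in two ways. Call it *low* if its students get their first choices, and *high* if its schools do. Neither way has a blocking pair among these four agents. When all rows and columns are low or high:

- an acceptable pair $(p_i,y_j)$ blocks iff row $i$ is high and column $j$ is low;
- an acceptable pair $(s^*,x_i)$ blocks iff row $i$ is low;
- an acceptable pair $(q_j,h^*)$ blocks iff column $j$ is high.

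Suppose $u^{\mathsf T}Av=0$. Make exactly the rows with $u_i=1$ high, and exactly the columns with $v_j=1$ low. This matching is stable. By the Rural Hospitals Theorem, $s^*$ is unassigned in every stable matching.

For the converse, note that each agent of a row or column is someone's first choice, and so is matched in every stable matching. If $s^*$ is not at $x_i$, then $p_i$ and $p'_i$ must fill $x_i$ and $x'_i$. Therefore, if $s^*$ is unassigned, every row is low or high. Then $q_j$ and $q'_j$ must fill $y_j$ and $y'_j$, so every column is low or high as well. The three conditions above now give $u^{\mathsf T}Av=0$.

Next we check that $\lambda=O(n)$ throughout. There are $O(n)$ pairs other than those of the form $(p_i,y_j)$. If a stable matching contains $(p_i,y_j)$, then $s^*$ is at $x_i$. Moreover $q_j$ is at $h^*$, since $q_j$ and $q'_j$ are both matched. So such a pair is determined by the partners of $s^*$ and $h^*$, and occurs only when both are matched. Along a maximal chain of the lattice, each of these two agents changes partner at most $n$ times. The chain contains every stable pair, so only $O(n)$ pairs $(p_i,y_j)$ are stable.

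Each product takes $O(1)$ updates and one query. Amortized time $O(n^{2-\varepsilon})$ would answer $n$ products in time $O(n^{3-\varepsilon})$, contradicting Section 2.3.

**Part 2.** Student $p_i$ lists a private school $x_i$, followed by the schools $y_j$ with $A_{ij}=1$. All schools rank students by index, so the stable matching is always unique.

Given $(u,v)$, set $c(x_i)=1-u_i$ and $c(y_j)=v_j$, and query every student. A student with $u_i=0$ is at $x_i$. So if some $p_i$ is assigned to some $y_j$, then $u_i=A_{ij}=v_j=1$. If no student is assigned to any $y_j$, then any $i,j$ with $u_i=A_{ij}=v_j=1$ would give a blocking pair. Thus $O(n)$ operations determine $u^{\mathsf T}Av$, and amortized time $O(n^{1-\varepsilon})$ again contradicts Section 2.3. ∎

## 8 Discussion

For markets whose stable matching is always unique, the best exponent of $N$ lies between $1/2$, assuming OMv, and $6/7$. Closing this gap is the main open question. Our time bound is amortized, and we do not know whether a sublinear bound can hold in every round.

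In terms of $\lambda$, Theorems 1 and 2 place the threshold for truly sublinear time at $N^{1/2}$, again assuming OMv. In terms of $\rho$, they place it only between $N^{1/4}$ and $N^{1/2}$. The quadratic lower bound uses a new student and a new school, both with long lists. We do not know whether it holds when only students come and go.

Finally, our mechanism minimizes re-allocations one round at a time. We make no claim about their total over many rounds, or about incentives.
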